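\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pe}{\mathcal{P}_{\varepsilon}}
\newcommand{\Hz}{\mathcal{H}_0}
\newcommand{\pp}{\llbracket p\rrbracket}
\newcommand{\tX}{\tilde X}
\newcommand{\sw}[1]{_{\mathrm{swap}(#1)}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

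\title{When knockoffs almost work: the exact price of non-exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoffs learned from data are rarely exchangeable with the original variables, and classifiers have been proposed to diagnose the discrepancy. A classifier sees one observation at a time, whereas the errors of the knockoff filter accumulate over the sample. We determine what can be discovered when the law of one observation and its knockoff is only within total variation distance $\eps$ of an exchangeable law. We give procedures that control the False Discovery Rate at every sample size, with no model for the covariates or the response. For every joint law with a density, we characterize the sets of variables that can be shown to contain a signal. Discoveries turn out to share the cost of non-exchangeability. In the linear model with standard Gaussian design and noise, the sharp threshold for finding $k$ effects at level $q$ is
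\[
\max\Big\{\sqrt{2\log(p/k)/n},\ \pi\sqrt2\,\eps/\sqrt{qk}\Big\},
\]
although no single effect below $\pi\sqrt2\,\eps$ can be certified at any sample size. For arbitrary responses the price is of order $\eps\sqrt{\log(1/\eps)/k}$, and a list of discoveries can be certified at this price in polynomial time. We also show that for non-degenerate Gaussian generators, the accuracy of the best two-sample classifier bounds $\eps$.
\end{abstract}

\section{Introduction}

In brain mapping and in genetics, an outcome is often related to many correlated variables, each with a small effect. Conditional variable selection looks for those that remain informative once all the others are known. Knockoffs \citep{bc15,cfjl18} do this with control of the False Discovery Rate (FDR) and without a model for the outcome. They require synthetic variables that are exchangeable with the real ones. In applications these come from a fitted generator, so exchangeability is at best approximate.

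\citet{blain24} documented large losses of error control caused by standard generators. They proposed to detect the problem with a Classifier Two-Sample Test (C2ST; \citealp{lo17}). On their neuroimaging data, a generator with C2ST accuracy $0.95$ loses control and a generator with accuracy $0.51$ keeps it. They present chance-level accuracy as a necessary condition for validity. This leaves open the question faced by a user of the diagnostic: \emph{if no classifier does much better than chance, which discoveries can be trusted?}

Existing robustness theory does not answer it. The bounds of \citet{bcs20} for knockoffs, and of \citet{bwbs20} for conditional tests, involve a divergence accumulated over all $n$ observations. They become vacuous as $n$ grows with the generator fixed. \citet{ark} and \citet{fglx25} obtain asymptotic control for particular statistics, under a vanishing coupling error or matching moments. \citet{hj20} obtain exact knockoffs inside parametric families, and \citet{semi} replace the joint construction by conditional expectations. To our knowledge, no available result says what can be discovered when the generator has a fixed error of arbitrary form.

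We solve this problem. Let $\eps$ bound the total variation distance from one observation and its knockoff to exchangeability. Up to a factor of two, this distance is the best advantage over chance of a classifier that detects swaps. The knockoff filter needs $\eps\ll 1/n$ in the worst case. Testing variables separately needs $\eps$ to be small relative to each effect. We show that FDR control only needs $\eps$ to be small relative to the \emph{joint} effect of the discoveries. There are four main results.

\begin{enumerate}
\item We define a set function $\Delta_P$ such that a set $S$ can be shown to contain a relevant variable if $\Delta_P(S)>\eps$. If $\Delta_P(S)<\eps$ and $S$ omits at least one variable, every valid procedure must treat $S$ as null, at every sample size (Theorems~\ref{th:valid} and~\ref{th:exact}).
\item In the high-dimensional Gaussian linear model we find the selection threshold with its constant (Theorem~\ref{th:sharp}). With $k$ effects and FDR level $q$, the cost of non-exchangeability is $\sqrt{qk}$ times smaller than for a single test.
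\item A gain of order $\sqrt k$ holds for arbitrary covariates and responses. A reweighting of the observations achieves the optimal order, including its logarithmic factor (Theorem~\ref{th:spectral} and Corollary~\ref{cor:log}).
\item For non-degenerate Gaussian generators, the population version of the C2ST of \citet{blain24} is a sufficient diagnostic, even on non-Gaussian data (Proposition~\ref{pr:c2st}).
\end{enumerate}

Several ingredients come from earlier work. Diagnostics based on swaps appear in \citet{rsc20}. \citet{sen18} test one conditional independence hypothesis by comparing classifiers with and without the response, and \citet{ww21} compare held-out losses after substituting knockoffs. Bounded test statistics for contamination neighborhoods go back to \citet{huber}. Our post hoc bounds follow \citet{gw06} and \citet{gs11}; see \citet{kopi} for such bounds with exact knockoffs. In matched observational studies, \citet{fs16} gain power by requiring one hidden bias to explain several outcomes, which is the closest precedent we know for the sharing of the cost. Our reweighting adapts spectral methods from robust estimation \citep{dkklms,dks18}. Our impossibility proof builds on the idea of \citet{sp20} of hiding information in the fine digits of a covariate. Here this has to be done without increasing the distance to exchangeability.

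Section~\ref{sec:frame} sets up the problem and Section~\ref{sec:diag} relates it to classifier diagnostics. Section~\ref{sec:fix} gives the procedures, and Section~\ref{sec:opt} their optimality. All proofs are in the appendices.

\section{Knockoff framework}\label{sec:frame}

\textbf{Notation.} We write $\pp=\{1,\dots,p\}$. For $S\subset\pp$, the subscript $\mathrm{swap}(S)$ exchanges $x_j$ and $\tilde x_j$ for all $j\in S$ and leaves $y$ unchanged. The vector $x^S$ is $x$ with $x_j$ replaced by $\tilde x_j$ for $j\in S$. Total variation distance is $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. If $K$ is a Markov kernel, $P\otimes K$ is the joint law of its input and output, and $PK$ is the law of the output. Norms are Euclidean or operator norms, $\Phi$ is the standard normal distribution function, and $c,C$ are positive constants.

\medskip\noindent\textbf{Problem setup.} We observe independent rows $Z=(X,\tX,Y)\in\R^p\times\R^p\times\R$ with law $P$, where $p\ge2$. The knockoff $\tX$ comes from an arbitrary generator. If the generator was fitted, we condition on its training data, which are separate from the rows used for inference. The null variables are $\Hz=\{j:Y\perp X_j\mid X_{-j}\}$, and a selection $\hat S$ has
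\[
\mathrm{FDR}=\E\,\frac{|\hat S\cap\Hz|}{|\hat S|\vee1}.
\]
We call $P$ \emph{admissible} if $\tX\perp Y\mid X$ and $X$ has a positive density with respect to a product of $\sigma$-finite measures. Positivity gives the intersection property of conditional independence. Hence
\begin{equation}\label{eq:kappa}
P=P_{X\tX}\otimes\kappa
\end{equation}
for a kernel $\kappa(dy\mid x)$ that does not depend on $x_{\Hz}$. Nothing else is assumed about $\kappa$.

\medskip\noindent\textbf{Approximate exchangeability.} A law on $\R^{2p}$ is \emph{exchangeable} if it is invariant under all swaps. Knockoffs are \emph{valid} if $P_{X\tX}$ is exchangeable.

\begin{definition}[Defect]
The defect of $P$ is
\[
\df(P)=\inf\{\TV(P_{X\tX},Q_0):\ Q_0\text{ exchangeable}\}.
\]
The class $\Pe$ consists of the admissible laws with $\df(P)\le\eps$.
\end{definition}

\noindent\textbf{Failure of the knockoff filter.} Comparing $P$ with $Q_0\otimes\kappa$ shows that the knockoff filter has FDR at most $q+n\eps$ on $\Pe$. The factor $n$ cannot be removed. Let $X\sim(1-\eps)\cN(0,I)+\eps\cN(\theta\mathbf 1,I)$, let $\tX\sim\cN(0,I)$ be independent of $X$, and let $Y$ be $X_1$ plus independent noise. Use the statistics $|\mathbf X_j^\top\mathbf Y|-|\tilde{\mathbf X}_j^\top\mathbf Y|$, where bold letters denote columns of the sample. As $\theta\to\infty$, one row from the second component makes all of them positive. If $p\ge1/q$, the filter then selects every variable, so its limiting FDR is at least
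\[
(1-1/p)\{1-(1-\eps)^n\}.
\]
A small defect is therefore useful only if the selection rule is changed as well.

\section{What classifier diagnostics measure}\label{sec:diag}

The best accuracy for distinguishing two equally likely laws is $(1+\TV)/2$. Let $1/2+a$ be the best accuracy for distinguishing $(X,\tX)$ from $(X,\tX)\sw S$, maximized over $S$. Then
\begin{equation}\label{eq:acc}
a\le\df(P)\le2a .
\end{equation}
The left inequality is the triangle inequality. For the right one, take $Q_0$ to be the average of the $2^p$ swapped laws.

The C2ST of \citet{blain24} compares only $X$ with $\tX$. Its best accuracy is $(1+\delta)/2$, where $\delta=\TV(P_X,P_{\tX})$. This cannot bound the defect of every generator, since an independent copy of $X$ has $\delta=0$. Many generators, however, are exactly valid for some working law, and this changes the situation. Recall that the Gaussian generator with working covariance $\Sigma$ draws
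\[
\tX\mid X\sim\cN\big(X-\diag(s)\Sigma^{-1}X,\ 2\diag(s)-\diag(s)\Sigma^{-1}\diag(s)\big).
\]

\begin{proposition}[Sufficiency of the C2ST]\label{pr:c2st}
Suppose that the generator $K$ is valid for a working law $Q_X$. For every integer $t\ge1$,
\[
\df(P)\le\TV(P_X,Q_X)\le t\delta+\TV(P_XK^t,Q_X).
\]
In particular, let $K$ be the Gaussian generator with $0\prec\diag(s)\prec2\Sigma$, so that $\lambda=\|I-\Sigma^{-1/2}\diag(s)\Sigma^{-1/2}\|<1$. For any law of $X$ with $M_2=p+\E[X^\top\Sigma^{-1}X]<\infty$,
\[
\df(P)\le\delta\Big(2+\frac{\log(\sqrt{M_2}/\delta)}{1-\lambda}\Big),
\]
where the right side is $0$ if $\delta=0$.
\end{proposition}

\noindent\textbf{A blind spot.} Strict inequality in $\diag(s)\prec2\Sigma$ matters. Take the equicorrelated choice $s_j=2\lambda_{\min}(\Sigma)$, and let $u$ be an eigenvector for $\lambda_{\min}(\Sigma)$. The mean map of the generator sends $u$ to $-u$. So if $X\sim\cN(0,\Sigma+uu^\top)$, then $\tX$ has exactly the law of $X$. Yet $\Cov(X_i-\tX_i,X_j-\tX_j)=4u_iu_j$ for $i\ne j$, whereas exchangeability forces this covariance to vanish. For this generator, an underestimated smallest eigenvalue is invisible to every C2ST.

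\section{Fixing the inference: auditing discoveries}\label{sec:fix}

\subsection{Classifiers that see the response}

If the variables in $S$ are null, the response does not help to detect a swap of $S$. A classifier that sees $Y$ and has accuracy above $1/2+\eps$ thus shows that $S$ contains a signal. The following definition measures all the evidence of this kind.

\begin{definition}[Evidence and scores]
Let $\cQ_S$ be the set of laws of $(X,\tX,Y)$ that are invariant under $\mathrm{swap}(T)$ for all $T\subset S$ and whose $(X,\tX)$-marginal is exchangeable. The \emph{evidence against $S$} is
\[
\Delta_P(S)=\inf_{Q\in\cQ_S}\TV(P,Q).
\]
A \emph{score for $S$} is a measurable function $f$ of one row such that $\sup f-\inf f\le1$ and $\E_Qf\le0$ for all $Q\in\cQ_S$.
\end{definition}

The function $\Delta_P$ is nondecreasing in $S$. Any classifier $g$ with values in $\{0,1\}$ gives the score
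\begin{equation}\label{eq:score}
f(z)=\tfrac12\{g(z)-g(z\sw S)\},
\end{equation}
whose mean is the accuracy of $g$ minus $1/2$. For example, a fitted coefficient vector $\hat\beta$ gives the classifier
\begin{equation}\label{eq:lin}
g_S(x,\tilde x,y)=\mathbf 1\{|y-\hat\beta^\top x|<|y-\hat\beta^\top x^S|\}.
\end{equation}

\begin{algo}[Audit]\label{al:audit}
The inputs are $\eps$, levels $0<\alpha<q<1$, training rows, and $m$ further rows.
\begin{enumerate}
\item From the training rows, choose by any method a list $\cL\subset\pp$ and a score $f_S$ for each nonempty $S\subset\cL$.
\item Call a nonempty $S$ \emph{refuted} if the average of $f_S$ over the $m$ rows exceeds $\eps+\sqrt{\log(1/\alpha)/(2m)}$.
\item For $R\subset\cL$, set $V(R)=\max\{|R\cap S|:S\subset\cL\text{ is not refuted}\}$.
\item Return a largest $R\subset\cL$ with $V(R)\le(q-\alpha)|R|$.
\end{enumerate}
\end{algo}

The list can be the output of the ordinary knockoff filter on the training rows. Step 2 needs no correction for the number of subsets.

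\begin{theorem}[Validity at every sample size]\label{th:valid}
For every $P\in\Pe$ and every $m$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:posthoc}
|R\cap\Hz|\le V(R)\quad\text{for all }R\subset\cL .
\end{equation}
The output of Algorithm~\ref{al:audit} has FDR at most $q$.
\end{theorem}

\subsection{Choosing the tolerance}

The test accuracy of a trained classifier bounds the defect from below, whereas the audit needs an upper bound. Moreover, in high dimension the defect can be close to one for a reasonable generator. Both difficulties are eased by the fact that the tolerance only has to cover the classifiers in use.

\begin{proposition}[Other valid tolerances]\label{pr:tol}
Let $P$ be admissible, with any defect.
\begin{enumerate}
\item[(a)] Suppose the scores come from classifiers $g_S$. Let $\mathcal C_S$ be a class of $[0,1]$-valued functions of $(x,\tilde x)$, fixed by the training rows, that contains $\int g_S(x,\tilde x,y)\kappa(dy\mid x)$ whenever $S\subset\Hz$. Let $\hat a_S$ be the supremum over $g\in\mathcal C_S$ of the average of \eqref{eq:score} on $N$ fresh unlabeled rows. If $\eps$ is replaced by $\hat a_S+\sqrt{\log(1/\alpha)/(2N)}$ in step 2, then \eqref{eq:posthoc} holds with probability at least $1-2\alpha$.
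\item[(b)] Suppose that $X\sim\cN(0,\Sigma)$ and that Gaussian knockoffs are built from $\hat\Sigma$, where $(1-\eta)\hat\Sigma\preceq\Sigma\preceq(1+\eta)\hat\Sigma$ and $\eta<1$. For the classifiers \eqref{eq:lin}, the conclusions of Theorem~\ref{th:valid} hold with $\eps=\pi^{-1}\arcsin\eta$.
\end{enumerate}
\end{proposition}

Any model for $Y\mid X$ provides classes $\mathcal C_S$ as in (a). The diagnostic then becomes a certificate, with no assumption on the generator. It uses the best \emph{training} accuracy in the class. Part (b) needs no model for the response, and its tolerance does not depend on the dimension.

\subsection{Reweighting the observations}

Algorithm~\ref{al:audit} examines all subsets of the list. We now replace this search by a single vector of statistics. Fix functions $\phi_j:\R\to\R$ and a function $\psi(x,\tilde x,y)\in[-1,1]$ that is invariant under all swaps. For each row define
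\[
\sigma_j=\sign\{\phi_j(X_j)-\phi_j(\tX_j)\},\qquad j\in\cL,
\]
with ties broken by independent fair coins. The list and the functions may be learned on training rows. The default choice $\phi_j(x)=x$, $\psi=\sign(y)$ needs no training.

Under an exchangeable law, $\sigma$ is uniform on $\{-1,1\}^{\cL}$, however dependent the covariates are. Its covariance is therefore known. A small group of rows that biases many statistics at once creates a large eigenvalue, which can be removed by reweighting.

\begin{algo}[Spectral audit]\label{al:spectral}
The inputs are $\eps$, $\alpha$, $q$, a list $\cL$ of size $d$, an integer $1\le k\le d$, and the values $(\sigma^i,\psi^i)$ on $m$ rows. Set
\[
\zeta^2=\frac{k\log(ed/k)+\log(4/\alpha)}m,\qquad \ell=\lceil4\eps m+\log(4/\alpha)\rceil,
\]
and $B=C_0\{\eps\sqrt{\log(e/\eps)}+\zeta\}$.
\begin{enumerate}
\item Among $w\in[0,1]^m$ with $\sum_i(1-w_i)\le\ell$, minimize $\max_v\sum_iw_i(v^\top\sigma^i)^2$ up to an additive error of $1$. The maximum is over unit vectors with at most $k$ nonzero entries.
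\item Compute $W=m^{-1}\sum_iw_i\psi^i\sigma^i$.
\item For $R\subset\cL$ with $|R|\le k$, set $V(R)=\max\{|S|:S\subset R,\ \|W_S\|\le B\}$.
\item Return a largest such $R$ with $V(R)\le(q-\alpha)|R|$.
\end{enumerate}
\end{algo}

Steps 3 and 4 only require sorting the $|W_j|$. When $k=d$, step 1 is a semidefinite program, and the algorithm runs in polynomial time.

\begin{theorem}[Model-free validity and power]\label{th:spectral}
There is a numerical constant $C_0$ such that the following holds for $\eps\le1/16$ and $\zeta\le1/2$. Let $P\in\Pe$, and let $Q_0$ be any exchangeable law within distance $2\eps$ of $P_{X\tX}$. Put $\mu_j=\E_{Q_0\otimes\kappa}[\psi\sigma_j]$. With probability at least $1-\alpha$, for all $R\subset\cL$ with $|R|\le k$ and all $t>0$,
\[
|R\cap\Hz|\ \le\ V(R)\ \le\ |\{j\in R:|\mu_j|<t\}|+4B^2/t^2 .
\]
In particular, Algorithm~\ref{al:spectral} has FDR at most $q$ on $\Pe$.
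\end{theorem}

If the generator is close to a valid one, $\mu_j$ is the effect of variable $j$ as measured with the valid knockoffs. Take $\cL=\pp$, $m=n$ and $\alpha=q/2$, so that the sample is not split. Suppose that $k$ variables satisfy
\begin{equation}\label{eq:rate}
|\mu_j|\ge C_q\Bigg(\sqrt{\frac{\log(ep/k)}n}+\eps\sqrt{\frac{\log(e/\eps)}k}\Bigg),
\end{equation}
where $C_q$ is large enough and depends only on $q$. Then, with probability at least $1-q/2$, the algorithm returns $k$ variables, of which at least $(1-q)k$ are non-null.

\section{Optimality results}\label{sec:opt}

\subsection{Arbitrary joint laws}

Call $P$ \emph{regular} if it is admissible and has a density with respect to the product of Lebesgue measure on $\R^{2p}$ and the law of $Y$.

\begin{theorem}[What can be certified]\label{th:exact}
Let $P$ be regular.
\begin{enumerate}
\item[(a)] There is a rule for learning the scores, not depending on $P$, with the following property. Run Algorithm~\ref{al:audit} with $\cL=\pp$ and half of the $n$ rows for training. With probability tending to one as $n\to\infty$, it refutes every nonempty $S$ with $\Delta_P(S)>\eps$.
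\item[(b)] Let $S\ne\pp$ satisfy $\Delta_P(S)<\eps$. For every $n$, the law $P^{\otimes n}$ is a total variation limit of mixtures of laws $P'^{\otimes n}$ with $P'\in\Pe$ and $S\subset\Hz(P')$. Hence every procedure with FDR at most $q$ on $\Pe$ satisfies
\begin{equation}\label{eq:asnull}
\E_P\frac{|\hat S\cap S|}{|\hat S|\vee1}\le q .
\end{equation}
\item[(c)] Let $S\ne\pp$. Suppose that the knockoffs are valid under $P$, and that $\TV(P_{XY},P_X\otimes\kappa_0)<\eps$ for a kernel $\kappa_0$ that does not depend on $x_S$. Then the conclusion of (b) holds with laws $P'$ that have the same generator as $P$.
\end{enumerate}
\end{theorem}

By (a), the bound $V(R)$ of the audit is eventually at most
\[
\max\{|S|:\ S\subset R,\ \Delta_P(S)\le\eps\}
\]
for $P\in\Pe$. By (b), no valid post hoc bound can improve on this with probability greater than $\alpha$, apart from the boundary cases $\Delta_P(S)=\eps$ and $S=\pp$. This optimality holds at each regular law. It covers procedures that first run any diagnostic on the rows. Part (c) covers procedures that also know the generator.

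\subsection{The Gaussian linear model}

\begin{proposition}[Evidence in the linear model]\label{pr:gauss}
Let $X\sim\cN(0,\Sigma)$ have valid Gaussian knockoffs with parameter $s$. Let $Y=\beta^\top X+\xi$, with independent $\xi\sim\cN(0,1)$. With $\tau_S^2=2\sum_{j\in S}s_j\beta_j^2$,
\[
\frac1\pi\arctan\frac{\tau_S}2\le\Delta_P(S)\le\frac2\pi\arctan\frac{\tau_S}4 .
\]
\end{proposition}

Both bounds are equivalent to $\tau_S/(2\pi)$ for small $\tau_S$. Weak effects thus add up in Euclidean norm, while the tolerance stays equal to $\eps$.

We now let the dimension grow. Let $P_\beta$ be the law above with $X$ and $\tX$ independent $\cN(0,I_p)$. Let $\Theta(\rho)$ be the set of $\beta$ with exactly $k$ nonzero entries, all at least $\rho$ in absolute value. Write $T$ for the number of true discoveries. Procedures may depend on $n,p,k,\eps$ and on the fixed constants below.

\begin{theorem}[Sharp threshold]\label{th:sharp}
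Fix $q,\gamma\in(0,1)$. Suppose that $k\to\infty$, $p/k\to\infty$, $k\log p=o(n)$ and $\eps\to0$. Set
\[
\rho^*=\max\Bigg\{\sqrt{\frac{2\log(p/k)}n},\ \frac{\pi\sqrt2\,\eps}{\sqrt{qk}}\Bigg\}.
\]
\begin{enumerate}
\item[(a)] An instance of Algorithm~\ref{al:audit} with the classifiers \eqref{eq:lin} has FDR at most $q$ on $\Pe$, and satisfies $T/k\to1$ in $P_\beta$-probability, uniformly over $\beta\in\Theta((1+\gamma)\rho^*)$.
\item[(b)] For all procedures with FDR at most $q$ on $\Pe$, and every $c>0$,
\[
\limsup\ \inf_{\beta\in\Theta((1-\gamma)\rho^*)}P_\beta(T\ge ck)\le\max\{q,(1-\gamma)^2\}<1 .
\]
\end{enumerate}
\end{theorem}

The first term is the usual threshold for sparse multiple testing; see for instance \citet{ac17}. To first order, non-exchangeability therefore costs nothing as long as
\[
\eps\le\frac1\pi\sqrt{\frac{qk\log(p/k)}n}.
\]
Beyond this point, the requirement on effects of size $\rho$ is $k\rho^2>2\pi^2\eps^2/q$, which involves only the total signal variance. For $\eps=0.01$ and $q=0.1$, the right side is about $2\%$ of the noise variance. By contrast, Proposition~\ref{pr:gauss} and Theorem~\ref{th:exact}(b) show that no valid test of a single variable has power above its level when $|\beta_j|<\pi\sqrt2\,\eps$.

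Two variants are verified in Appendix~\ref{ap:sharp}. If the actual generator moves the law of a row by $\eps_0\to0$ in total variation, (a) holds with $\eps+\eps_0$ in the definition of $\rho^*$. If the generator is known, (b) holds with $\pi$ in place of $\pi\sqrt2$.

\subsection{Arbitrary responses}

The logarithm in the second term of \eqref{eq:rate} is absent from Theorem~\ref{th:sharp}. Without a model for the response it is necessary.

\begin{corollary}[Optimality of the spectral audit]\label{cor:log}
Let $0<\eps\le1/16$ and $\log(e/\eps)\le k\le p$. There is a regular law with valid knockoffs under which $k$ variables have $\mu_j\ge c\,\eps\sqrt{\log(e/\eps)/k}$ for the default $\phi_j$ and $\psi$, with $c$ a numerical constant. Under this law and for every $n$, every procedure with FDR at most $q$ on $\Pe$ makes a discovery with probability at most $qp/(p-1)$.
\end{corollary}

The first term of \eqref{eq:rate} is also necessary in the regime of Theorem~\ref{th:sharp}, since $\mu_j=\frac2\pi\arcsin\{\beta_j/\sqrt{2\Var Y}\}$ under $P_\beta$.

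\section{Discussion}

A classifier diagnostic measures an error per observation. This is the wrong scale for the ordinary knockoff filter, but it determines what an appropriate procedure can discover. A set of discoveries can be certified at level $q$ when every subset containing more than a fraction $q$ of it carries evidence greater than $\eps$. Since weak effects accumulate, many of them can be reported together although none can be certified alone. This is favorable to the applications considered by \citet{blain24}, where the signal is spread over many variables.

Some assumption has to remain. Every regular law has $\Delta_P(S)<1$, so Theorem~\ref{th:exact}(b) with $\eps=1$ shows that no diagnostic gives useful guarantees for all laws, in line with \citet{sp20}. One can treat $\eps$ as a sensitivity parameter, derive it from a guarantee on the generator, or measure it under a response model as in Proposition~\ref{pr:tol}(a).

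The results have three limitations. The generator must be trained on rows other than the audited ones, so residual-permutation generators are covered only in a split-sample form. The sharp constant of Theorem~\ref{th:sharp} is obtained by exhaustive search, and Algorithm~\ref{al:spectral} is shown to be polynomial only when $k=d$. Finally, we have not optimized $C_0$ or evaluated the procedures on data.

\begin{thebibliography}{99}\small
\bibitem[Arias-Castro and Chen(2017)]{ac17} Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. \emph{Electron. J. Stat.}, 11.
\bibitem[Barber and Cand\`es(2015)]{bc15} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.}, 43.
\bibitem[Barber et al.(2020)]{bcs20} Barber, R. F., Cand\`es, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. \emph{Ann. Statist.}, 48.
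\bibitem[Berrett et al.(2020)]{bwbs20} Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. B}, 82.
\bibitem[Bickel et al.(2009)]{brt09} Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37.
\bibitem[Blain et al.(2023)]{kopi} Blain, A., Thirion, B., Grisel, O. and Neuvial, P. (2023). False discovery proportion control for aggregated knockoffs. \emph{NeurIPS}.
\bibitem[Blain et al.(2024)]{blain24} Blain, A., Reyero Lobo, A., Linhart, J., Thirion, B. and Neuvial, P. (2024). When knockoffs fail: diagnosing and fixing non-exchangeability of knockoffs. arXiv:2407.06892.
\bibitem[Cand\`es et al.(2018)]{cfjl18} Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B}, 80.
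\bibitem[Diakonikolas et al.(2018)]{dks18} Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Learning geometric concepts with nasty noise. \emph{STOC}.
\bibitem[Diakonikolas et al.(2019)]{dkklms} Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. \emph{SIAM J. Comput.}, 48.
\bibitem[Fan et al.(2023)]{ark} Fan, Y., Gao, L. and Lv, J. (2023). ARK: robust knockoffs inference with coupling. arXiv:2307.04400.
\bibitem[Fan et al.(2025)]{fglx25} Fan, Y., Gao, L., Lv, J. and Xu, X. (2025). Asymptotic FDR control with model-X knockoffs: is moments matching sufficient? arXiv:2502.05969.
\bibitem[Fogarty and Small(2016)]{fs16} Fogarty, C. B. and Small, D. S. (2016). Sensitivity analysis for multiple comparisons in matched observational studies through quadratically constrained linear programming. \emph{J. Amer. Statist. Assoc.}, 111.
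\bibitem[Genovese and Wasserman(2006)]{gw06} Genovese, C. R. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. \emph{J. Amer. Statist. Assoc.}, 101.
\bibitem[Goeman and Solari(2011)]{gs11} Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.}, 26.
\bibitem[Huang and Janson(2020)]{hj20} Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. \emph{Ann. Statist.}, 48.
\bibitem[Huber(1965)]{huber} Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.}, 36.
\bibitem[Lopez-Paz and Oquab(2017)]{lo17} Lopez-Paz, D. and Oquab, M. (2017). Revisiting classifier two-sample tests. \emph{ICLR}.
\bibitem[Ndaoud and Tsybakov(2020)]{nt20} Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory}, 66.
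\bibitem[Raskutti et al.(2010)]{rwy10} Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.}, 11.
\bibitem[Reyero-Lobo et al.(2026)]{semi} Reyero-Lobo, A., Thirion, B. and Neuvial, P. (2026). Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. arXiv:2601.23124.
\bibitem[Romano et al.(2020)]{rsc20} Romano, Y., Sesia, M. and Cand\`es, E. (2020). Deep knockoffs. \emph{J. Amer. Statist. Assoc.}, 115.
\bibitem[Sen et al.(2018)]{sen18} Sen, R., Shanmugam, K., Asnani, H., Rahimzamani, A. and Kannan, S. (2018). Mimic and classify: a meta-algorithm for conditional independence testing. arXiv:1806.09708.
\bibitem[Shah and Peters(2020)]{sp20} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48.
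\bibitem[Vershynin(2018)]{ver18} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Watson and Wright(2021)]{ww21} Watson, D. S. and Wright, M. N. (2021). Testing conditional independence in supervised learning algorithms. \emph{Mach. Learn.}, 110.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{pr:c2st}}

The law $Q_X\otimes K$ is exchangeable and lies at distance $\TV(P_X,Q_X)$ from $P_X\otimes K$. Kernels contract total variation, so $\TV(P_XK^i,P_XK^{i+1})\le\delta$ for all $i\ge0$. The triangle inequality gives the first claim.

For the Gaussian generator, multiply all vectors by $\Sigma^{-1/2}$ and put $A=I-\Sigma^{-1/2}\diag(s)\Sigma^{-1/2}$. Then $Q_X=\cN(0,I)$ and $K^t(x,\cdot)=\cN(A^tx,I-A^{2t})$. Let $u_i$ be the eigenvalues of $A^{2t}$. If $\lambda^{2t}\le1/2$, then
\[
\mathrm{KL}(K^t(x,\cdot)\,\|\,Q_X)=\tfrac12\Big[\|A^tx\|^2+\sum_i\{-u_i-\log(1-u_i)\}\Big]\le\tfrac12\lambda^{2t}(\|x\|^2+p).
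\]
Convexity and Pinsker's inequality give $\TV(P_XK^t,Q_X)\le\lambda^t\sqrt{M_2}/2$. If $\delta=0$, let $t\to\infty$. Otherwise take $t=\lceil\log(\sqrt{M_2}/\delta)/(1-\lambda)\rceil$. Then $\lambda^t\le\delta/\sqrt{M_2}\le1/\sqrt2$, and the defect is at most $(t+1/2)\delta$. \qed

\section{Proofs of Theorem~\ref{th:valid} and Proposition~\ref{pr:tol}}

\begin{lemma}\label{le:null}
Every score $f$ for $S$ satisfies $\E_Pf\le\Delta_P(S)$. If $P$ is admissible and $S\subset\Hz$, then $\Delta_P(S)=\df(P)$.
\end{lemma}

\begin{proof}
For $Q\in\cQ_S$ we have $\E_Pf\le\E_Pf-\E_Qf\le\TV(P,Q)$. Taking marginals shows that $\Delta_P(S)\ge\df(P)$. If $Q_0$ is exchangeable and $S\subset\Hz$, then $Q_0\otimes\kappa\in\cQ_S$, because $\kappa$ does not depend on $x_S$. By \eqref{eq:kappa}, its distance from $P$ is $\TV(P_{X\tX},Q_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:valid}]
Condition on the training rows and let $S_0=\cL\cap\Hz$. If $S_0$ is not refuted, \eqref{eq:posthoc} holds by definition of $V$. If $S_0$ is nonempty, Lemma~\ref{le:null} gives $\E f_{S_0}\le\eps$. By Hoeffding's inequality, $S_0$ is then refuted with probability at most $\alpha$. On the event \eqref{eq:posthoc}, the proportion of false discoveries is at most $q-\alpha$. The FDR is therefore at most $q$.
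\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:tol}]
By the preceding proof, it suffices to bound $\E f_S$ for $S=S_0$.

(a) Let $g^\circ(x,\tilde x)=\int g_S(x,\tilde x,y)\kappa(dy\mid x)$. Since swapping $S$ does not change $\kappa$,
\[
\E f_S=\tfrac12\E\big[g^\circ(X,\tX)-g^\circ((X,\tX)\sw S)\big].
\]
The empirical version of the right side is at most $\hat a_S$, because $g^\circ\in\mathcal C_S$. Hoeffding's inequality for this one function shows that the tolerance is at least $\E f_S$ with probability at least $1-\alpha$.

(b) Put $U=\hat\beta^\top(X-X^S)$, $\bar X=(X+X^S)/2$ and $r=Y-\hat\beta^\top\bar X$. The squares of the two errors in \eqref{eq:lin} differ by $2Ur$, so
\begin{equation}\label{eq:sign}
f_S=\tfrac12\sign(U)\sign(r).
\end{equation}
Recall also that two centered jointly Gaussian variables with correlation $\varrho$ have signs whose product has mean $\frac2\pi\arcsin\varrho$.

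Let $G$ be the covariance of $(X,\tX)$ under the working law and $G'$ its true covariance. The pair is a fixed linear image of $X$ plus independent noise, so $(1-\eta)G\preceq G'\preceq(1+\eta)G$. Under $G$, the variables $U$ and $\bar X$ are uncorrelated, since swapping $S$ negates the first and fixes the second.

Let $U'=\E[U\mid\bar X]$ under the true law, a linear function of $\bar X$. Suppose $U'\ne0$, and rescale $U$ and $U'$ to have true variance one. Their sum and difference have equal variances under $G$. Their true variances are $2\pm2\varrho$, where $\varrho$ is the correlation of $U$ and $U'$. Thus $(1+\varrho)/(1-\varrho)\le(1+\eta)/(1-\eta)$, that is, $\varrho\le\eta$.

Since $\bar X$ contains $X_{-S}$, we have $Y\perp U\mid\bar X$. Hence
\[
2\E f_S\le\E\big|\E[\sign U\mid\bar X]\big|=\E[\sign(U)\sign(U')]\le\tfrac2\pi\arcsin\eta .
\]
If $U'=0$, the same display gives $\E f_S\le0$.
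\end{proof}

\section{Proof of Theorem~\ref{th:spectral}}

A law $Q_0$ as in the statement exists by definition of the defect if $\eps>0$, and by \eqref{eq:acc} if $\eps=0$. Swapping coordinate $j$ and reversing its tie-breaking coin changes the sign of $\sigma_j$ and of no other entry. So $\sigma$ is uniform on the cube under $Q_0$. For null $j$, this operation also preserves $Q_0\otimes\kappa$ and $\psi$, so $\mu_j=0$.

It suffices to show that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:goal}
\|(W-\mu)_S\|\le B\quad\text{whenever }|S|\le k .
\end{equation}
Indeed, \eqref{eq:goal} gives $\|W_{R\cap\Hz}\|\le B$, which is the lower bound on $V(R)$. It also shows that $\|W_S\|\le B$ implies $\|\mu_S\|\le2B$. Such a set contains at most $4B^2/t^2$ indices with $|\mu_j|\ge t$, which is the upper bound. FDR control follows as in Theorem~\ref{th:valid}.

\medskip\noindent\textbf{A reference sample.} Couple each row, independently, with a row from $Q_0\otimes\kappa$, so that the two differ with probability at most $2\eps$. Use the same coins for both. Let $(\sigma_*^i,\psi_*^i)$ be the reference values and $\mathcal B$ the set of rows that differ. Put $\theta=\ell/m$, so that $\theta\le4\eps+\zeta^2\le1/2$. Below, $v$ ranges over unit vectors with at most $k$ nonzero entries, and $C$ is numerical. Each of the following events has probability at least $1-\alpha/4$:
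\begin{align}
&|\mathcal B|\le\ell,\label{e1}\\
&\sup_v\Big|\frac1m\sum_i(v^\top\sigma^i_*)^2-1\Big|\le C\zeta,\label{e2}\\
&\sup_v\Big|\frac1m\sum_i\psi^i_*v^\top\sigma^i_*-v^\top\mu\Big|\le C\zeta,\label{e3}\\
&\sup_v\max_{|I|\le2\ell}\frac1m\sum_{i\in I}(v^\top\sigma^i_*)^2\le\Gamma:=C\{\theta\log(e/\theta)+\zeta^2\}.\label{e4}
\end{align}
For \eqref{e1}, Markov's inequality applied to $e^{|\mathcal B|}$ bounds the failure probability by $\exp\{2(e-1)\eps m-\ell\}\le\alpha/4$.

For the other events, take a $1/4$-net of the unit sphere of each $k$-dimensional coordinate subspace. The union has at most $(9ed/k)^k$ points, and each supremum is at most twice the maximum over it \citep[Chapter 4]{ver18}. For fixed $v$, the Rademacher sum $v^\top\sigma_*$ satisfies $\E\exp\{(v^\top\sigma_*)^2/4\}\le\sqrt2$. Bernstein's inequality gives \eqref{e2}. Since $|\psi_*|\le1$, the variable $\psi_*v^\top\sigma_*$ is also sub-Gaussian, which gives \eqref{e3}. For a fixed set $I$ of size $2\ell$, the sum over $I$ in \eqref{e4} exceeds $x$ with probability at most $2^\ell e^{-x/4}$. A union bound over the net and the at most $(e/\theta)^{2\ell}$ such sets gives \eqref{e4}.

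\medskip\noindent\textbf{Effect of the weights.} Assume all four events hold. The indicator of the complement of $\mathcal B$ is feasible in step 1. By \eqref{e2} and $1/m\le\zeta$, the computed weights satisfy $m^{-1}\sum_iw_i(v^\top\sigma^i)^2\le1+C\zeta$ for all $v$.

Put $u_i=1-w_i\mathbf 1\{i\notin\mathcal B\}$. Then $u\in[0,1]^m$ and $\sum_iu_i\le2\ell$. Such a vector is a convex combination of indicators of sets of size at most $2\ell$. Hence $m^{-1}\sum_iu_i(v^\top\sigma_*^i)^2\le\Gamma$, and
\[
\frac1m\sum_{i\in\mathcal B}w_i(v^\top\sigma^i)^2=\frac1m\sum_iw_i(v^\top\sigma^i)^2-\frac1m\sum_i(1-u_i)(v^\top\sigma_*^i)^2\le C\zeta+\Gamma .
\]
Moreover,
\[
W-\frac1m\sum_i\psi_*^i\sigma_*^i=\frac1m\sum_{i\in\mathcal B}w_i\psi^i\sigma^i-\frac1m\sum_iu_i\psi_*^i\sigma_*^i .
\]
The Cauchy--Schwarz inequality, \eqref{e3} and $\sqrt{\theta\zeta}\le\theta+\zeta$ now give
\[
|v^\top(W-\mu)|\le C\zeta+\sqrt{\theta(C\zeta+\Gamma)}+\sqrt{2\theta\Gamma}\le C'\{\theta\sqrt{\log(e/\theta)}+\zeta\}.
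\]
If $\theta\le8\eps$, then $\theta\sqrt{\log(e/\theta)}\le8\eps\sqrt{\log(e/\eps)}$. Otherwise $\theta\le2\zeta^2$, and $\theta\sqrt{\log(e/\theta)}\le\sqrt\theta\le\sqrt2\,\zeta$. This proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{th:exact}}

\textbf{Discretization.} Apply $\Phi$ to every coordinate of $X$ and $\tX$. This changes none of the notions involved, so we may assume that they take values in $(0,1)$. At level $M$, divide $(0,1)$ into $2^M$ equal intervals. For $Y$, use a fixed sequence of nested finite partitions that generates the Borel sets. A row then has a cell $(u,\tilde u,w)$ in a finite set $\mathcal Z_M$.

A bar over a law denotes the law of the cell. Let $\bar\cQ_S$ be the polytope of laws on $\mathcal Z_M$ with the invariances that define $\cQ_S$. If $Q\in\cQ_S$, then $\bar Q\in\bar\cQ_S$.

Let $J$ be the following kernel from cells to rows. It draws the $2p$ coordinates independently and uniformly in their intervals. Independently, it draws $Y$ from $P_Y$ conditioned on the cell $w$, or from any law on that cell if its mass is zero. The kernel $J$ maps $\bar\cQ_S$ into $\cQ_S$. The density of $P_M=\bar PJ$ is the conditional expectation of the density of $P$ given the cell. By martingale convergence, $\TV(P_M,P)\to0$.

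\medskip\noindent\textbf{Proof of (a).} For a law $\nu$ on $\mathcal Z_M$, let $d_S(\nu)$ be its total variation distance to $\bar\cQ_S$. Applying $J$ shows that $d_S(\bar P)\ge\Delta_P(S)-\TV(P_M,P)$. By the minimax theorem,
\[
d_S(\nu)=\max_{g:\mathcal Z_M\to[0,1]}\Big\{\E_\nu g-\max_{\nu'\in\bar\cQ_S}\E_{\nu'}g\Big\}.
\]
Let $\hat\nu$ be the empirical law of the training cells, and let $\hat g$ attain this maximum for $\hat\nu$. Viewed as a function of the row, $f_S=\hat g-\max_{\nu'}\E_{\nu'}\hat g$ is a score for $S$. It satisfies
\[
\E_Pf_S\ge d_S(\hat\nu)-\TV(\hat\nu,\bar P)\ge\Delta_P(S)-\TV(P_M,P)-2\TV(\hat\nu,\bar P).
\]
Let $M\to\infty$ so slowly that $|\mathcal Z_M|=o(n)$. Then $\E\TV(\hat\nu,\bar P)\le C\sqrt{|\mathcal Z_M|/n}\to0$. Hoeffding's inequality on the other half of the rows finishes the proof, since there are finitely many sets $S$.

\medskip\noindent\textbf{Proof of (b).} Assume that $1\notin S$, and choose $Q\in\cQ_S$ with $\TV(P,Q)<\eps$. We write the response as a random function of the variables outside $S$, and then store that function in $X_1$ and $\tX_1$.

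\emph{Step 1: a random response function.} Let $o=(\{u_j,\tilde u_j\})_{j\le p}$ be the list of unordered pairs. Two configurations with the same $o$ and the same $u_{-S}$ differ by a swap inside $S$. So $\bar Q(w\mid u,\tilde u)$ depends only on $(o,u_{-S})$.

Draw $(u,\tilde u)$ from $\bar Q$. Then draw a function $H$, from the possible values of $u_{-S}$ to the possible values of $w$, with independent values $H(v)\sim\bar Q(\cdot\mid o,u_{-S}=v)$. Use a fixed default value where the conditional law is undefined. Set $w=H(u_{-S})$. This defines a law $Q^+$ of $(u,\tilde u,w,H)$ that extends $\bar Q$. The law of $H$ given $(u,\tilde u)$ depends only on $o$. Therefore $(u,\tilde u)$ is exchangeable given $H$ under $Q^+$.

Define $P^+$ by drawing $(u,\tilde u,w)$ from $\bar P$, and then $H$ from $Q^+(\cdot\mid u,\tilde u,w)$. On cells of $\bar Q$-mass zero, let $H$ be the constant function $w$. Both extensions use the same kernel, so
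\[
\TV(P^+,Q^+)=\TV(\bar P,\bar Q)<\eps .
\]
Under both laws, $w=H(u_{-S})$ almost surely.

\emph{Step 2: storing the function.} Call the finitely many possible values of $H$ colors. Divide $(0,1)$ into equal slots and color them so that each color has at least $N_0$ slots. Given a coloring $\chi$, modify $J$ as follows. The relative positions of $X_1$ and $\tX_1$ inside their intervals are drawn independently and uniformly from the union of the slots of color $H$. Apply this kernel to $P^+$ and $Q^+$, and call the resulting laws of a row $P^\chi$ and $Q^\chi$.

Then $\TV(P^\chi,Q^\chi)<\eps$. The $(X,\tX)$-marginal of $Q^\chi$ is exchangeable, because this holds given $H$. Under $P^\chi$, the function $H$ can be read from $X_1$, and $w=H(u_{-S})$. Since $1\notin S$, the law of $Y$ given $(X,\tX)$ is a kernel $\kappa^\chi$ that depends only on $x_{-S}$.

Finally, mix the $(X,\tX)$-marginal of each law with the uniform law on $(0,1)^{2p}$, giving the latter weight $\eta>0$, and keep the kernel $\kappa^\chi$. Let $P^{\chi,\eta}$ be the law obtained from $P^\chi$. Its covariates have a positive density, it belongs to $\Pe$, and all variables in $S$ are null under it.

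\emph{Step 3: the storage cannot be detected.} Obtain $\chi$ by applying a uniformly random permutation of the slots to a fixed coloring. Condition on $n$ independent draws from $P^+$. The $n$ rows use $2n$ slots. Before the permutation, these are distinct except with probability at most $2n^2/N_0$. If they are distinct, their images form a uniform sample without replacement, whatever the values of $H$. Such a sample is within $2n^2/N_0$ of a sample with replacement, which would give rows with law $P_M$. Hence
\[
\TV\big(\E_\chi(P^{\chi,\eta})^{\otimes n},P^{\otimes n}\big)\le4n^2/N_0+n\eta+n\TV(P_M,P).
\]
The right side is arbitrarily small for large $M$ and $N_0$ and small $\eta$. The ratio in \eqref{eq:asnull} lies in $[0,1]$ and has mean at most $q$ under each $P^{\chi,\eta}$. This gives \eqref{eq:asnull}.

\medskip\noindent\textbf{Proof of (c).} Run the same construction on $(X,Y)$ alone, with $Q=(P_M)_X\otimes\kappa_0$. Under this law $X$ is uniform within its cell, so $\bar Q(w\mid u)$ depends only on $u_{-S}$. We can therefore draw $H$ independently of $u$ under $Q^+$.

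Choose the proportions of the colors within total variation $\eta$ of the law of $H$ under $Q^+$. Then $Q^\chi_X$ is within $\eta$ of $(P_M)_X$. It follows that
\[
\TV(P_X^{\chi,\eta},P_X)\le\TV(P_{XY},P_X\otimes\kappa_0)+2\TV(P_M,P)+2\eta,
\]
which is less than $\eps$ for large $M$ and small $\eta$. Now attach knockoffs with the generator $K$ of $P$. Since $P_X\otimes K$ is exchangeable, the resulting law has defect less than $\eps$. The bound of Step 3 still holds, because the same kernel is applied on both sides. \qed

\section{Proofs of Proposition~\ref{pr:gauss}, Theorem~\ref{th:sharp} and Corollary~\ref{cor:log}}\label{ap:sharp}

Throughout, $D=X-\tX$.

\begin{proof}[Proof of Proposition~\ref{pr:gauss}]
We have $D\sim\cN(0,2\diag(s))$, so $\beta_S^\top D_S\sim\cN(0,\tau_S^2)$. Two unit-variance normal laws whose means differ by $h$ are at distance $\Pr(|\xi|\le|h|/2)$. The average of this distance over $h\sim\cN(0,v^2)$ is $\frac2\pi\arctan(v/2)$.

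For the upper bound, keep the law of $(X,\tX)$ and change the conditional mean of $Y$ to $\beta^\top(X+X^S)/2$. The result lies in $\cQ_S$, and $v=\tau_S/2$.

For the lower bound, the law of $Z\sw S$ has the same $(X,\tX)$-marginal as $P$ and conditional mean $\beta^\top X^S$. Its distance from $P$ is thus $\frac2\pi\arctan(\tau_S/2)$. By the triangle inequality, this is at most $2\Delta_P(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(a)]
Note that $k\rho^{*2}\to0$ and $n\rho^{*2}\to\infty$. Split the rows into groups of sizes
\[
n_0=\lceil\sqrt{nk\log p}\rceil,\qquad m=\lceil n/\sqrt{\log(p/k)}\rceil,\qquad n_1=n-n_0-m .
\]
Then $n_1/n\to1$, $k\log p=o(n_0)$ and $m\rho^{*2}\to\infty$. Fix $\alpha\in(0,q/2)$ with $(1+\gamma)\sqrt{1-2\alpha/q}>1+\gamma/2$. FDR control follows from Theorem~\ref{th:valid}. All estimates below are uniform over $\Theta((1+\gamma)\rho^*)$.

\emph{Step 1: the list.} We use a two-step estimator in the manner of \citet{nt20}. Let $\beta^0$ be the Lasso on the first $n_0$ rows, with penalty a large multiple of $\sqrt{\log p/n_0}$. For standard Gaussian design and noise, and $k\log p=o(n_0)$, its squared error is $O_P(k\log p/n_0)$ uniformly over $k$-sparse vectors \citep{brt09,rwy10}. So $h^0=\beta-\beta^0$ has norm $o_P(1)$.

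On the next $n_1$ rows, let $\mathbf r=\mathbf Y-\mathbf X\beta^0$ and $\beta^1=\beta^0+\mathbf X^\top\mathbf r/n_1$. With $t=(1+\gamma/2)\rho^*$, define
\[
\cL=\{j:|\beta^1_j|\ge t\},\qquad\hat\beta_j=\beta_j^1\mathbf 1\{j\in\cL\}.
\]
Put $v=1+\|h^0\|^2$. Given $\beta^0$ and $\mathbf r$, the rows of $\mathbf X$ are independent with laws $\cN(h^0r_i/v,\ I-h^0h^{0\top}/v)$. Hence $e_j=\beta_j^1-\beta_j$ is conditionally Gaussian. Uniformly in $j$, its mean is $h_j^0\{\|\mathbf r\|^2/(n_1v)-1\}=o_P(n^{-1/2})$, and its variance is at most $\|\mathbf r\|^2/n_1^2=(1+o_P(1))/n$.

The sum of $e_j^2$ over the support of $\beta$ is therefore $O_P(k/n)$. A signal missing from $\cL$ has $|e_j|\ge|\beta_j|-t\ge\gamma|\beta_j|/4$. So the support contributes $O_P(k/n)$ to $\|\hat\beta-\beta\|^2$. For null $j$, with probability tending to one, the Gaussian tail bound gives
\[
\E\big[e_j^2\mathbf 1\{|e_j|\ge t\}\mid\beta^0,\mathbf r\big]\le Ct^2e^{-(1-o(1))nt^2/2}\le Ct^2(k/p)^{1+\gamma}.
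\]
Summing over $j$, we obtain
\begin{equation}\label{eq:est}
\|\hat\beta-\beta\|^2=o_P(k\rho^{*2}).
\end{equation}
Each index in the symmetric difference of $\cL$ and the support contributes at least $\rho^{*2}$ to the left side. This difference thus has size $o_P(k)$.

\emph{Step 2: the audit.} Condition on the first two groups and put $h=\beta-\hat\beta$. In \eqref{eq:sign} we now have
\[
U=\hat\beta_S^\top D_S,\qquad r=\xi+h^\top\bar X+\beta_S^\top D_S/2 .
\]
The variables $\xi$, $\bar X$ and $D_S$ are independent, with $\Cov(\bar X)\preceq I$ and $\Cov(D_S)=2I$. So $\Cov(U,r)=\hat\beta_S^\top\beta_S$ and $\Var U=2\|\hat\beta_S\|^2$. Also $\hat\beta_S^\top\beta_S\ge\|\hat\beta_S\|(\|\beta_S\|-2\|h\|)$. Whenever $\|\beta_S\|\ge2\|h\|$, this gives
\[
\E f_S=\frac1\pi\arcsin\mathrm{Corr}(U,r)\ge\frac1\pi\,\frac{\|\beta_S\|-2\|h\|}{\sqrt{2+2\|h\|^2+\|\beta_S\|^2}} .
\]
Every $S\subset\cL$ with $|S|\ge(q-2\alpha)k$ has $\|\beta_S\|\ge(1+\gamma)\rho^*\sqrt{(q-2\alpha-o_P(1))k}$. Put $\eps^*=\rho^*\sqrt{qk}/(\pi\sqrt2)$, so that $\eps^*\ge\eps$. The lower bound on $\E f_S$ increases with $\|\beta_S\|$. By \eqref{eq:est}, $k\rho^{*2}\to0$ and the choice of $\alpha$, all these sets satisfy $\E f_S\ge(1+\gamma/2)\eps^*$ with probability tending to one.

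On the event $|\cL|\le2k$, Hoeffding's inequality shows that no average of a score falls more than $\sqrt{k/m}$ below its mean, except with probability at most $4^ke^{-2k}\to0$. Since $\sqrt{k/m}=o(\eps^*)$, all these sets are refuted with probability tending to one. Then $V(\cL)\le(q-2\alpha)k\le(q-\alpha)|\cL|$, and the algorithm returns $\cL$.

Step 1 does not use the knockoffs. Moving the law of a row by $\eps_0$ changes each $\E f_S$ by at most $\eps_0$. This proves the first variant stated after the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(b)]
Put $\rho=(1-\gamma)\rho^*$. We treat separately the subsequences along which each term of $\rho^*$ is the larger.

\emph{The second term is larger.} Let $\beta$ have $k$ entries equal to $\rho$. Fix $q'$ with $q<q'<\min\{1,q/(1-\gamma)^2\}$. Let $S$ consist of $\lceil q'k\rceil$ signals and all null variables but one. For large $k$, Proposition~\ref{pr:gauss} gives
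\[
\Delta_{P_\beta}(S)\le\frac{\tau_S}{2\pi}=(1-\gamma)\eps\sqrt{\frac{\lceil q'k\rceil}{qk}}<\eps .
\]
So \eqref{eq:asnull} holds for every such $S$. If $S$ is chosen uniformly among them, each variable belongs to $S$ with probability at least $q'$ once $p-k$ is large. Averaging \eqref{eq:asnull} gives $q'P_\beta(\hat S\ne\emptyset)\le q$. Let $q'$ increase to its upper limit.

For the second variant, removing the coefficients in $S$ changes the law of $(X,Y)$ by $\frac2\pi\arctan(\|\beta_S\|/2)\le\|\beta_S\|/\pi$. The same argument, based on Theorem~\ref{th:exact}(c), then applies with $\pi$ in place of $\pi\sqrt2$.

\emph{The first term is larger.} Form $k$ disjoint blocks of $b=\lfloor p/k\rfloor$ variables. In each block, independently, give the coefficient $\rho$ to one uniformly chosen variable. Fix an integer $d_0$. Call a block light if at most $d_0$ of its variables are selected, and let $\hat S'$ be the set of selected variables in light blocks.

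Fix one block and the signals of the others. Let $P_j$ be the law of the sample when the signal of this block is $j$, and $P_0$ the law when the block has no signal. Under $P_j$,
\[
\log\frac{dP_j}{dP_0}=\frac{\rho^2}2\|\mathbf X_j\|^2+\rho\,\mathbf X_j^\top\boldsymbol\xi .
\]
This has mean $(1-\gamma)^2\log(p/k)$ and variance $O(\log(p/k))$. It exceeds $(1-\gamma)\log(p/k)$ with probability $o(1)$. Summing over the block, we get
\[
\frac1b\sum_jP_j(j\in\hat S')\le\frac{(p/k)^{1-\gamma}}b\sum_jP_0(j\in\hat S')+o(1)\le\frac{(p/k)^{1-\gamma}d_0}b+o(1)=o(1).
\]
Under the prior, light blocks thus contain $o_P(k)$ true discoveries. Every other true discovery comes with at least $d_0$ false ones in its block. On the event $T\ge ck$, the proportion of false discoveries is therefore at least $d_0/(d_0+1)-o_P(1)$.

Every $P_\beta$ belongs to $\Pe$. So the probability of this event, averaged over the prior, is at most $q(1+1/d_0)+o(1)$. Let $d_0\to\infty$.
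\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Let $X$ and $\tX$ be independent $\cN(0,I_p)$. Put $G=k^{-1/2}\sum_{j\le k}X_j$ and $z=\Phi^{-1}(1-\eps)$, so that $z\ge c\sqrt{\log(e/\eps)}$. Let $Y=1$ if $G>z$, and let $Y$ be an independent fair sign otherwise. For $j\le k$, we have $D_j\mid G\sim\cN(G/\sqrt k,\ 2-1/k)$. Hence
\[
\mu_j=\E\big[\{2\Phi(G/\sqrt{2k-1})-1\}\mathbf 1\{G>z\}\big]\ge c\,\eps\min\{1,z/\sqrt k\}\ge c'\eps\sqrt{\log(e/\eps)/k}.
\]
The law under which $Y$ is always an independent fair sign belongs to every $\cQ_S$ and is at distance $\eps/2$. So \eqref{eq:asnull} holds for each $S=\pp\setminus\{j\}$. Averaging over $j$ gives $(1-1/p)P(\hat S\ne\emptyset)\le q$.
\end{proof}

\end{document}
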